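\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\GMR}{\Gamma_{\mathrm{MR}}}

\begin{document}

\title{On the Price of Outliers in Minimax Robust Detection of Stationary Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The detection of a stationary Gaussian signal of uncertain power spectral density in white Gaussian noise is studied when an adversary may replace a fraction $\epsilon$ of the samples by arbitrary values. Performance is measured by the minimax exponent of the miss probability under a Neyman-Pearson criterion. For continuous spectra, the exponent lost to the outliers is shown to be $(2+o(1))\kappa\epsilon\log(\kappa/\epsilon)$ as $\epsilon/\kappa\to0$, uniformly down to vanishing signal power. Here $\kappa$ is an explicit function of the mean and the standard deviation of the Wiener filter gain. It has two branches, on which the most harmful outliers are, respectively, spikes and sign reversals. For an arbitrary bounded uncertainty set, with no condition on the memory of the signal, the loss is determined for every $\epsilon$ up to factors that depend only on the peak signal-to-noise ratio. A single detector sequence, which depends on $\epsilon$ alone, achieves both results. Its construction rests on a dimension-free approximation of Gaussian quadratic forms by convex functions with bounded partial derivatives.
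\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider the hypothesis testing problem
\begin{eqnarray}
&&\mathcal{H}_0:\quad X_n=V_n,\quad n=0,1,\ldots,N-1,\nonumber\\
&&\mathcal{H}_1:\quad X_n=S_n+V_n,\quad n=0,1,\ldots,N-1,
\end{eqnarray}
where $\{V_n\}$ is white Gaussian noise, normalized to unit variance, and $\{S_n\}$ is an independent zero-mean stationary Gaussian signal. Its power spectral density (PSD) $\phi$ is known only to lie in a set $\cU$ of even, measurable, $2\pi$-periodic functions with $0\le\phi\le M$. We write $P_0$ and $P_\phi$ for the laws of $X=[X_0,\ldots,X_{N-1}]^T$ under the two hypotheses.

The detector does not observe $X$. It observes a vector that differs from $X$ in at most $\epsilon N$ positions, the positions and the new values being chosen by an adversary who knows $X$ and the detector. With $d(\cdot,\cdot)$ denoting Hamming distance, a Borel detector $\delta_N:\mathbb{R}^N\to\{\mathcal{H}_0,\mathcal{H}_1\}$ thus has false alarm and miss probabilities
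\begin{eqnarray*}
P_{\mathrm{F}}&=&P_0[\,\delta_N(y)=\mathcal{H}_1\mbox{ for some $y$ with }d(X,y)\le\epsilon N\,],\\
P_{\mathrm{M}}(\phi)&=&P_\phi[\,\delta_N(y)=\mathcal{H}_0\mbox{ for some $y$ with }d(X,y)\le\epsilon N\,].
\end{eqnarray*}
(These events are analytic sets, hence Lebesgue measurable.) Fix $0<\alpha<1$, and call a detector sequence $\underline{\delta}$ admissible if $P_{\mathrm{F}}\le\alpha$ for all large $N$. Its exponent at $\phi$ is $\liminf_N-\frac1N\log P_{\mathrm{M}}(\phi)$. Following \cite{zhang}, the minimax robust error exponent is
\begin{equation}
\GMR(\epsilon)=\sup_{\underline{\delta}\ \mathrm{admissible}}\ \inf_{\phi\in\cU}\ \liminf_{N\to\infty}-\frac1N\log P_{\mathrm{M}}(\phi).
\end{equation}
Write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^\pi f(\omega)d\omega$. With no outliers and a known PSD, the optimal exponent is
\begin{equation}
\label{eqn:Gamma}
\Gamma(\phi)=\frac12\left\langle\log(1+\phi)-\frac{\phi}{1+\phi}\right\rangle,
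\end{equation}
so that $\GMR(\epsilon)$ cannot exceed the genie-aided bound $\bar\Gamma=\inf_{\phi\in\cU}\Gamma(\phi)$. We assume $\bar\Gamma>0$.

For $\epsilon=0$, Zhang and Poor \cite{zhang} showed that a likelihood ratio test attains $\bar\Gamma$ when $\cU$ satisfies a dominance condition, and Burnashev \cite{burnashev} studied the largest sets that can be replaced by one of their members. Noise uncertainty and non-Gaussian noise were left open in \cite{zhang}, and outliers are a basic form of both. For independent samples the theory of outliers goes back to Huber's censored likelihood ratio test \cite{huber}; see the surveys \cite{kassam,fauss}. Barni and Tondi \cite{barni} expressed the exponent against a distortion-limited adversary, for memoryless finite-alphabet sources, as a minimum of divergence over a transportation ball. Hamming transportation distances are used for robust mean estimation in \cite{liu21}, and a Stein exponent for contaminated text is studied in \cite{li26}. For random signals, the classical remedies are limiter-quadratic detectors \cite{martin74} and data-cleaning filters \cite{martin82}. We know of no earlier determination, even in order of magnitude, of the exponent that outliers cost for a Gaussian signal with a general spectrum. The obstacle is memory: the log-likelihood ratio is a quadratic form, through which one bad sample interacts with all the others, and a burst of bad samples interacts with itself.

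In this paper we determine that cost. Let $a=\phi/(1+\phi)$ be the gain of the noncausal Wiener filter, let $m=\langle a\rangle$ be its mean, and let $v=\langle(a-m)^2\rangle^{1/2}$ be its standard deviation. Define the {\it sensitivity} of $\phi$ as
\begin{equation}
\label{eqn:kappa}
\kappa=\kappa(\phi)=\begin{cases} m+v^2/m, & v\le m,\\ 2v, & v\ge m.\end{cases}
\end{equation}
Our main results are the following two theorems.

\begin{thm}
\label{thm:exact}
Fix $M$, a tolerance $\tau>0$, and a function $\varpi$ with $\varpi(\theta)\to0$ as $\theta\to0$. There exists $t_0>0$, depending only on these, with the following property. If every $\phi\in\cU$ satisfies
\begin{equation}
\label{eqn:modulus}
|\phi(\omega+\theta)-\phi(\omega)|\le\varpi(\theta)\sup\phi\quad\mbox{for all }\omega,\theta,
\end{equation}
then for every $0<\alpha<1$ and every $0<\epsilon\le t_0\sqrt{\bar\Gamma}$,
\begin{equation}
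\inf_{\phi\in\cU}\left\{\Gamma(\phi)-(2+\tau)\kappa\epsilon\log\frac\kappa\epsilon\right\}\le\GMR(\epsilon)\le\inf_{\phi\in\cU}\left\{\Gamma(\phi)-(2-\tau)\kappa\epsilon\log\frac\kappa\epsilon\right\}.
\end{equation}
\end{thm}

\begin{thm}
\label{thm:general}
Let $\Psi(t)=t\log(e/t)$ for $0<t\le1$ and $\Psi(t)=1$ for $t\ge1$. There are absolute constants $c,C>0$ such that, for an arbitrary uncertainty set $\cU$ bounded by $M$, every $0<\alpha<1$ and every $\epsilon>0$,
\begin{equation}
\frac{c}{1+M}\,\Psi\!\left(\frac{\epsilon}{\sqrt{\bar\Gamma}}\right)\le1-\frac{\GMR(\epsilon)}{\bar\Gamma}\le C(1+M)\,\Psi\!\left(\frac{\epsilon}{\sqrt{\bar\Gamma}}\right).
\end{equation}
\end{thm}

In both theorems the lower bound on $\GMR(\epsilon)$ is attained by the same detector sequence, which depends only on $\epsilon$. Neither theorem asks for dominance or convexity. Condition (\ref{eqn:modulus}) restricts the shape of a PSD and not its power, so Theorem \ref{thm:exact} remains exact at arbitrarily low signal-to-noise ratio (SNR). Theorem \ref{thm:general} says that, up to constants, the price of outliers depends on $\cU$ only through the number $\bar\Gamma$. A signal whose correlations extend over arbitrarily many lags is no more fragile than a white signal of the same detectability.

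{\it Examples of the sensitivity:}
\begin{itemize}
\item For a white signal, $v=0$ and $\kappa=\phi/(1+\phi)$. This is the memoryless case covered by Huber's test.
\item Let $\phi$ be close in mean square to a rectangular spectrum of height $s$ occupying a fraction $p$ of the band. Then $\kappa$ is close to $s/(1+s)$ if $p\ge1/2$, and to $2\sqrt{p(1-p)}\,s/(1+s)$ if $p\le1/2$.
\item For a Gauss-Markov signal the Wiener filter has impulse response $m\lambda^{|k|}$, for some $|\lambda|<1$. Then $\kappa=m(1+\lambda^2)/(1-\lambda^2)$ if $\lambda^2\le1/3$, and $\kappa=2m\sqrt{2\lambda^2/(1-\lambda^2)}$ otherwise.
\end{itemize}
The two branches of (\ref{eqn:kappa}) correspond to different attacks. When $v<m$ the extremal outliers enlarge samples. When $v>m$ they reverse the signs of selected samples and leave their magnitudes essentially unchanged, so that inspecting magnitudes does not reveal them.

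The proofs are organized as follows. Section \ref{sec:sensitivity} identifies $\kappa$ as the largest change that one sample can cause in the log-likelihood ratio, relative to the energy around it. If the memory is short, this lets us censor the log-likelihood ratio inside a sliding window. Long memory needs a different idea. For a narrowband signal, a burst of bounded in-band samples moves a limiter-quadratic statistic in proportion to the {\it peak} of $a$, whereas Theorem \ref{thm:general} requires a statistic that moves in proportion to its {\it root mean square}. Section \ref{sec:censoring} constructs such a statistic, by an entropic transportation problem in which every eigendirection has its own temperature. Section \ref{sec:detector} assembles the detector, Section \ref{sec:attack} constructs the matching attack, and Section \ref{sec:proof} completes the proofs.

\section{Sensitivity of the Log-Likelihood Ratio}
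\label{sec:sensitivity}

We write $|x|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$ for a random vector. For a matrix, $\|\bB\|$ and $\|\bB\|_F$ are the operator and Frobenius norms. For a function on $[-\pi,\pi]$, $\|f\|_2=\langle f^2\rangle^{1/2}$, and $\bT_N(f)$ is the $N\times N$ Toeplitz matrix of its Fourier coefficients. The standard Gaussian law in any dimension is $\gamma$, and $\E_0$ is expectation under $P_0=\gamma$. A function $F$ is called {\it $c$-stable} if $|F(x)-F(y)|\le c\,d(x,y)$ for all $x,y$. Terms $o(N)$ may depend on all parameters other than $N$.

Put $\nu=\|a\|_2=\sqrt{m^2+v^2}$ and $\bar a=\sup a\le M/(1+M)$. Since $2\Gamma(\phi)=\langle-\log(1-a)-a\rangle$,
\begin{equation}
\label{eqn:Gamma-nu}
\nu^2/4\le\Gamma(\phi)\le(1+M)\nu^2/4 .
\end{equation}

\begin{lem}
\label{lem:kappa}
We have $\nu\le\kappa\le\bar a$ and
\begin{equation}
\label{eqn:kappa-var}
\kappa=\max\left\{m(z_2^2-z_1^2)+2vz_3(z_2-z_1):\ z_1^2+z_3^2\le1,\ z_2^2+z_3^2\le1\right\},
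\end{equation}
the maximum being attained with $z_1\le0\le z_2$ and $z_3\ge0$. For every $b$ and all $x,y\in\mathbb{R}^b$,
\begin{equation}
\label{eqn:multisite}
y^T\bT_b(a)y-x^T\bT_b(a)x\le\min\{\bar a,\ \kappa\,d(x,y)\}\,\max\{|x|^2,|y|^2\}.
\end{equation}
\end{lem}
{\it Proof:} The bounds on $\kappa$ follow from (\ref{eqn:kappa}) and $\nu^2\le m\bar a$, which also gives $v\le\bar a/2$. If $v\le m$, write the objective in (\ref{eqn:kappa-var}) as $[(mz_2+vz_3)^2-(mz_1+vz_3)^2]/m$. This is at most $\nu^2/m$, with equality at the feasible point $z=(-v^2/m,\,m,\,v)/\nu$. If $v\ge m$, the objective is at most $(v+m)(z_2^2+z_3^2)+(v-m)(z_1^2+z_3^2)\le2v$, with equality at $z=(-1,1,1)/\sqrt2$.

Each row of $\bT_b(a)$ has diagonal entry $m$ and off-diagonal part of norm at most $v$. So (\ref{eqn:kappa-var}) and homogeneity give the bound $\kappa\max\{|x|^2,|y|^2\}$ when $d(x,y)=1$. In general, pass from $x$ to $y$ one coordinate at a time, changing first the coordinates whose magnitudes decrease. No intermediate vector has norm above $\max\{|x|,|y|\}$, and summing gives the second term in the minimum. The first follows from $0\preceq\bT_b(a)\preceq\bar a\bI$. $\Box$

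Up to an additive constant, $\log(dP_\phi/dP_0)(x)$ equals $\frac12x^T\bA_Nx$, where $\bA_N=\bI-\bT_N(1+\phi)^{-1}$. The next lemma records standard properties of this matrix.

\begin{lem}
\label{lem:toeplitz}
$\bT_N(a)\preceq\bA_N\preceq\bar a\bI$, and $\|\bA_N-\bT_N(a)\|_F^2=o(N)$.
\end{lem}
{\it Proof:} Let $f=1+\phi$, so that $\bA_N-\bT_N(a)=\bT_N(1/f)-\bT_N(f)^{-1}$. With hats denoting Fourier transforms,
\[
x^T\bT_N(f)^{-1}x=\max_{z\in\mathbb{R}^N}\langle2\,\mathrm{Re}(\hat x\bar{\hat z})-f|\hat z|^2\rangle\le\langle|\hat x|^2/f\rangle .
\]
This is the first inequality, and the second follows from $\bT_N(f)\preceq(\sup f)\bI$. Let $c_k$ be the Fourier coefficients of $1/f$. Since the doubly infinite Toeplitz matrices of $f$ and $1/f$ are inverses of each other,
\[
\|\bT_N(f)\bT_N(1/f)-\bI\|_F^2\le(1+M)^2\sum_k\min\{|k|,N\}c_k^2=o(N).
\]
Finally, $\|\bT_N(f)^{-1}\|\le1$. $\Box$

For a law $R$ on $\mathbb{R}^N$ with $D(R\|P_0)<\infty$ and a symmetric matrix $\bB$, define
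\[
\cG_R(\bB)=\tfrac12\E_R[X^T\bB X]-\tfrac12\mathrm{tr}\,\bB .
\]
By Szeg\H{o}'s theorem (see, {\it e.g.}, \cite{gray}), $D(P_0\|P_\phi)=N\Gamma(\phi)+o(N)$. Therefore
\begin{equation}
\label{eqn:identity}
D(R\|P_\phi)=N\Gamma(\phi)+D(R\|P_0)-\cG_R(\bA_N)+o(N),
\end{equation}
where the last term does not depend on $R$. We shall also use four classical inequalities.
\begin{itemize}
\item {\it Gross} \cite{gross}: if $Q$ is Gaussian with covariance $\preceq\bI$ and $\log(dP/dQ)$ is locally Lipschitz, then $D(P\|Q)\le\frac12\E_P|\nabla\log(dP/dQ)|^2$.
\item {\it Talagrand} \cite{talagrand}: there is a coupling of $X\sim P_0$ and $X'\sim R$ with $\|X'-X\|^2\le2D(R\|P_0)$.
\item {\it McDiarmid} \cite{mcdiarmid}: if $F$ is $c$-stable, then $P_0[F\ge\E_0F+ct]\le e^{-2t^2/N}$ for $t>0$.
\item {\it Gibbs}: $\E_R\rho\le\varsigma D(R\|P)+\varsigma\log\E_Pe^{\rho/\varsigma}$ for every $\varsigma>0$ and $R$-integrable $\rho$.
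\end{itemize}

\section{Convex Censoring of a Quadratic Form}
\label{sec:censoring}

The purpose of this section is to replace $\frac12x^T\bB x$ by a convex function whose partial derivatives are bounded in terms of the {\it row} norms of $\bB$. The error must depend neither on $N$ nor on the spread of the eigenvalues. Let $\chi$ denote the map that limits each coordinate to $[-\Lambda,\Lambda]$.

\begin{lem}
\label{lem:convex}
Let $X\sim P_0$, let $\bB\succeq0$ be a nonzero $N\times N$ matrix whose rows have norm at most $s$, and let $\Lambda\ge K\ge1$. There is a smooth convex function $G$ on $\mathbb{R}^N$ such that $|\partial_iG|\le3Ks$ everywhere, for every $i$, and
\begin{equation}
\|(\nabla G)(\chi(X))-\bB X\|\le13Ke^{-K^2/4}s\sqrt N .
\end{equation}
\end{lem}

The recursion (\ref{eqn:recursion}) below is borrowed from the theory of spin glasses \cite{guerra}, and the function $\psi$ plays the role of a Schr\"odinger potential in entropic optimal transport \cite{leonard}. Multiscale bounds on the value of an entropic transport problem appear in \cite{liu26}. Here we need the stability of its solution.

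{\it Proof:} Write $\bB=\sum_{k=1}^n\lambda_ke_ke_k^T$, with $e_k$ orthonormal and $\lambda_1\ge\cdots\ge\lambda_n>0=\lambda_{n+1}$. Put
\[
r=\tfrac13,\qquad\beta=\frac{r}{1-r^2}=\tfrac38,\qquad\beta_k=\beta/\lambda_k,\qquad\varrho=e^{-K^2/4}s\sqrt N .
\]

{\it Step 1: a bounded copy of $\bB X$.} For $\xi\sim\gamma$ on $\mathbb{R}^n$, the vector $H=\sum_k\lambda_k\xi_ke_k$ has the law of $\bB X$, so its coordinates have variances at most $s^2$. For a standard Gaussian $\zeta$, both $\Pr[|\zeta|\ge K]$ and $\E(|\zeta|-K)_+^2$ are at most $e^{-K^2/2}$. Hence limiting each coordinate of $H$ to $[-Ks,Ks]$ causes an error of norm at most $\varrho$. Partition the line into finitely many intervals, and average the limited vector over each cell of the product partition of $\mathbb{R}^n$. If the partition is fine enough, we obtain $Z=z(\xi)$, constant on cells, with
\begin{equation}
\label{eqn:Z}
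|Z_i|\le Ks\ \mbox{ for all }i,\qquad\|Z-H\|\le2\varrho .
\end{equation}

{\it Step 2: construction.} For a function $\psi(\xi)$ that is constant on cells, set $G_n(y,\xi)=y^Tz(\xi)-\psi(\xi)$ and, for $k=n,\ldots,1$,
\begin{equation}
\label{eqn:recursion}
G_{k-1}(y,\xi_1,\ldots,\xi_{k-1})=\frac1{\beta_k}\log\int\exp\left[\beta_kG_k(y,\xi_1,\ldots,\xi_k)\right]\gamma(d\xi_k).
\end{equation}
These integrals are finite sums, so each $G_k$ is smooth and convex in $y$. Define a joint law $P$ of $(X,\xi)$ as follows. First $X\sim P_0$. Then, given $\cF_{k-1}=\sigma(X,\xi_1,\ldots,\xi_{k-1})$, the variable $\xi_k$ has density $\exp[\beta_k(G_k-G_{k-1})]$ with respect to $\gamma$, evaluated at $y=\chi(X)$. By (\ref{eqn:recursion}), a derivative of $G_{k-1}$, with respect to $y$ or to a value of $\psi$, is the conditional mean of the same derivative of $G_k$. In particular,
\begin{equation}
\label{eqn:martingale}
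\nabla_yG_k=\E_P[Z\mid\cF_k]\quad\mbox{at }y=\chi(X).
\end{equation}

Choose $\psi$ to minimize the smooth function $\E\,G_0(\chi(X))+\int\psi\,d\gamma$ of finitely many variables. This function is unchanged when a constant is added to $\psi$. Keeping only the largest term in each sum (\ref{eqn:recursion}) shows that it is at least $\int\psi\,d\gamma-\min\psi$ minus a constant independent of $\psi$. So a minimizer exists. The derivative with respect to the value of $\psi$ on a cell is the $\gamma$-probability of that cell minus its $P$-probability, and it must vanish. The $P$-density of $\xi$ with respect to $\gamma$ is constant on cells. Consequently $\xi$ is exactly standard Gaussian under $P$, and (\ref{eqn:Z}) holds under $P$. All expectations below are under $P$.

Let $\tilde Z_i=Z_i1\{|X_i|<\Lambda\}$. By (\ref{eqn:Z}),
\begin{equation}
\label{eqn:Ztilde}
\|\tilde Z-H\|\le(K+2)\varrho\le3K\varrho .
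\end{equation}

{\it Step 3: comparison with a Gaussian coupling.} Put $W_k=\xi_k-re_k^TX$. Let $Q$ be the law under which $X\sim P_0$ and the $W_k$ are i.i.d.\ $\mathcal{N}(0,1-r^2)$, independent of $X$. Under $Q$, too, $\xi$ is standard Gaussian. Let $D_k$ be the divergence of the $P$-law of $(X,\xi_1,\ldots,\xi_k)$ from its $Q$-law. It is finite, because $P$ has a bounded density with respect to $\gamma$, and $D_0=0$.

Write $\Delta_0=\E[\,\cdot\mid\cF_0]$ and $\Delta_j=\E[\,\cdot\mid\cF_j]-\E[\,\cdot\mid\cF_{j-1}]$ for $j\ge1$. These are mutually orthogonal projections. Define
\[
t_{jl}=\E(\Delta_jW_l)^2,\qquad\Theta=\sum_{l=1}^n\lambda_l^2\sum_{j=0}^{l-1}t_{jl},\qquad w_k=\lambda_k^2-\lambda_{k+1}^2\ge0 .
\]
A law with mean $\mu$ has divergence at least $\mu^2/(2\sigma^2)$ from $\mathcal{N}(0,\sigma^2)$. So, by the chain rule,
\[
\sum_{j=0}^{l-1}t_{jl}=\E\left(\E[W_l\mid\cF_{l-1}]\right)^2\le2(1-r^2)(D_l-D_{l-1}),
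\]
and summation by parts gives $\Theta\le2(1-r^2)\sum_kw_kD_k$.

Since the laws of $\xi$ agree, $D_k$ is also the mean divergence between the two conditional laws of $X$ given $(\xi_1,\ldots,\xi_k)$. Under $P$, this conditional law has density $\exp\sum_{j=1}^k\beta_j(G_j-G_{j-1})$ with respect to $\gamma$. By (\ref{eqn:martingale}), the gradient in $x$ of its logarithm is $\sum_{j=1}^k\beta_j\Delta_j\tilde Z$ almost everywhere. Under $Q$, the conditional law is Gaussian with covariance $\preceq\bI$, and the corresponding gradient is $\beta\sum_{l=1}^kW_le_l$. Gross's inequality, together with $(1-r^2)\beta^2=1/8$, yields
\begin{equation}
\label{eqn:Theta}
\Theta\le\frac18\sum_{k=1}^nw_k\|Y_k+Y_k'\|^2,
\end{equation}
where
\[
Y_k=\sum_{j=1}^k\frac{\Delta_jH}{\lambda_j}-\sum_{l=1}^kW_le_l,\qquad Y_k'=\sum_{j=1}^k\frac{\Delta_j(\tilde Z-H)}{\lambda_j}.
\]

{\it Step 4: closing the estimate.} As $\sum_{k\ge j}w_k=\lambda_j^2$, orthogonality gives
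\begin{equation}
\label{eqn:Yprime}
\sum_kw_k\|Y_k'\|^2=\sum_{j\ge1}\|\Delta_j(\tilde Z-H)\|^2\le\|\tilde Z-H\|^2 .
\end{equation}
Next, $H=r\bB X+\sum_l\lambda_lW_le_l$ and $W_l=\sum_{j=0}^l\Delta_jW_l$. Put $u_{jl}=\lambda_l/\lambda_j\in(0,1]$ for $1\le j\le l$, and $u_{0l}=0$. The vector $Y_k$ lies in the span of the $e_l$, and
\[
e_l^TY_k=\sum_{j=0}^{l-1}(u_{jl}-1)\Delta_jW_l\quad(l\le k),\qquad e_l^TY_k=\sum_{j=1}^ku_{jl}\Delta_jW_l\quad(l>k).
\]
Thus in $\sum_kw_k\|Y_k\|^2$ the coefficient of $t_{0l}$ is $\lambda_l^2$, that of $t_{ll}$ is zero, and that of $t_{jl}$ for $1\le j<l$ is
\[
\lambda_l^2(1-u_{jl})^2+(\lambda_j^2-\lambda_l^2)u_{jl}^2=2\lambda_l^2(1-u_{jl}).
\]
Hence $\sum_kw_k\|Y_k\|^2\le2\Theta$. With (\ref{eqn:Theta}), (\ref{eqn:Yprime}) and the triangle inequality, this gives $\sqrt\Theta\le\frac12\sqrt\Theta+\|\tilde Z-H\|/\sqrt8$. So $\sqrt\Theta\le3K\varrho/\sqrt2$ by (\ref{eqn:Ztilde}).

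Finally, $\|\E[H\mid X]-r\bB X\|^2=\sum_l\lambda_l^2t_{0l}\le\Theta$, and therefore
\[
\|\E[Z\mid X]-r\bB X\|\le(2+3/\sqrt2)K\varrho .
\]
By (\ref{eqn:martingale}), $G=3G_0$ satisfies the asserted estimate. At every point, $\nabla G_0$ is an average of values of $z$, which gives the bound on the partial derivatives. $\Box$

Convexity now lets us use this approximation, which was established under $P_0$, against any other law.

\begin{lem}
\label{lem:tangent}
In Lemma \ref{lem:convex} let $\Lambda\ge2K$, and put $F=G\circ\chi$. Then $F$ is $6K\Lambda s$-stable. For every square-integrable $U$ defined jointly with $X$,
\begin{equation}
\E[U^T\bB X]\le\E F(X+U)-\E F(X)+16Ke^{-K^2/4}s\sqrt N\,\|U\|+\frac{3Ks}{2\Lambda}\|U\|^2 .
\end{equation}
\end{lem}
{\it Proof:} Stability is immediate. Write $\chi(X+U)-\chi(X)=U-U'$. The map $x\mapsto x-\chi(x)$ is a contraction in each coordinate and vanishes on $[-\Lambda,\Lambda]$, so
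\[
|U_i'|\le|U_i|1\{|X_i|>\Lambda/2\}+(|U_i|-\Lambda/2)_+\le|U_i|1\{|X_i|>K\}+U_i^2/(2\Lambda).
\]
Thus $\sum_i\E|U_i'|\le e^{-K^2/4}\sqrt N\|U\|+\|U\|^2/(2\Lambda)$. By convexity,
\[
F(X+U)-F(X)\ge U^T(\nabla G)(\chi(X))-3Ks\sum_i|U_i'| .
\]
Take expectations, and apply Lemma \ref{lem:convex} and the Cauchy-Schwarz inequality. $\Box$

\section{Asymptotic Behavior of a Universal Detector Sequence}
\label{sec:detector}

The detector uses statistics of two kinds.
\begin{itemize}
\item {\it Global statistics} are the functions $F$ of Lemma \ref{lem:tangent} with $\bB=\bT_N(g)$. Here $g$ is a nonzero even step function with rational values in $[0,1]$ and jumps at rational multiples of $\pi$, and $s\ge\|g\|_2$, $K\ge1$ and $\Lambda\ge2K$ are rational. The rows of $\bT_N(g)$ have norm at most $s$ by Parseval's identity.
\item {\it Window statistics} have the form $F(x)=\frac1b\sum_If(x_I)$, where $I$ ranges over all sets of $b$ consecutive indices and
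\begin{equation}
\label{eqn:window}
f(y)=\min\left\{\tfrac12x^T\bB x+c\,d(x,y):\ x\in\mathbb{R}^b,\ |x|^2\le2L\right\}.
\end{equation}
Here $\bB$ is a symmetric $b\times b$ matrix, and $\bB$, $c>0$ and $L\ge1$ are rational. This is McShane's extension formula \cite{mcshane}. The function $f$ is bounded, lower semicontinuous and $c$-stable. Each index lies in at most $b$ windows, so $F$ is $c$-stable as well.
\end{itemize}
Enumerate the countably many choices of parameters. Let $F_{N,j}$ be the $j$-th statistic and $c_j$ its stability constant, which does not depend on $N$. The {\it universal detector} decides $\mathcal{H}_0$ if and only if
\begin{equation}
\label{eqn:detector}
F_{N,j}(y)\le\E_0F_{N,j}+c_j(\epsilon N+N^{2/3})\quad\mbox{for all }j\le N .
\end{equation}
By stability and McDiarmid's inequality, $P_{\mathrm{F}}\le N\exp(-2N^{1/3})\to0$, so this sequence is admissible.

Fix $\phi$. A miss requires $X$ to lie in the set $\mathcal{E}$ on which (\ref{eqn:detector}) holds with $2\epsilon$ in place of $\epsilon$. For large $N$ this set has positive probability. Let $R=P_\phi[\,\cdot\mid\mathcal{E}]$, and abbreviate $D=D(R\|P_0)<\infty$ and $\cG=\cG_R$. For each fixed $j$,
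\begin{equation}
\label{eqn:budget}
\E_RF_{N,j}-\E_0F_{N,j}\le2c_j\epsilon N+o(N).
\end{equation}
Moreover $-\log P_\phi[\mathcal{E}]=D(R\|P_\phi)$. So by (\ref{eqn:identity}), the exponent of the universal detector at $\phi$ is at least $\Gamma(\phi)-\ell$ whenever
\begin{equation}
\label{eqn:goal}
\cG(\bA_N)\le D+\ell N+o(N).
\end{equation}
The functional $\cG$ is linear, and the next two lemmas bound it using the two kinds of statistics.

\begin{lem}
\label{lem:global}
Let $g$ be even, with $0\le g\le1$ and $\|g\|_2\le s$, where $0<s\le1$. Let $\bB_N$ be symmetric matrices with $\|\bB_N\|\le\theta$ and $\|\bB_N-\bT_N(g)\|_F^2=o(N)$. Then for every $0<\varsigma\le1$,
\begin{equation}
\cG(\bB_N)\le(\theta+\varsigma)D+\frac{400}{\varsigma}s^2\,\Psi(\epsilon/s)N+o(N).
\end{equation}
\end{lem}

\begin{lem}
\label{lem:window}
Let $\phi\ne0$ satisfy (\ref{eqn:modulus}), and let $0<\eta\le1/4$. There are $b$ and $C_1$, depending only on $\eta$, $M$ and $\varpi$, symmetric matrices $\bW_N$, and an even function $g$ with $0\le g\le4\eta\bar a$, such that
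\begin{equation}
\label{eqn:remainder}
\|\bA_N-\bW_N\|\le5\eta\bar a,\qquad\|\bA_N-\bW_N-\bT_N(g)\|_F^2=o(N),
\end{equation}
and, for every rational $L\ge1$,
\begin{equation}
\label{eqn:windowbound}
\cG(\bW_N)\le\frac{2M+1}{2M+2}\,D+\left[2(\kappa+4\eta\bar a)L\epsilon+C_1\bar a^2L^{b/2+1}e^{-L}\right]N+o(N).
\end{equation}
\end{lem}

{\it Proof of Lemma \ref{lem:global}:} By Talagrand's inequality, couple $X\sim P_0$ and $X+U\sim R$ so that $\|U\|^2\le2D$. Then
\[
\cG(\bB_N)=\E[U^T\bB_NX]+\tfrac12\E[U^T\bB_NU]\le\E[U^T\bB_NX]+\theta D .
\]
(This linearization is in the spirit of \cite{otto}.) If $\epsilon\ge s$, it suffices to note that
\[
\E[U^T\bB_NX]\le(s+o(1))\sqrt N\|U\|\le\varsigma D+(s^2+o(1))N/(2\varsigma).
\]
If $\epsilon<s$, take a global statistic with parameters $(g',s',K,\Lambda)$ such that $s'\le1$ and $\Lambda\ge6K/\varsigma$. Put $x=16Ke^{-K^2/4}s'+\|g-g'\|_2$. Since $\|\bB_N-\bT_N(g')\|_F\le(\|g-g'\|_2+o(1))\sqrt N$, Lemma \ref{lem:tangent} and (\ref{eqn:budget}) give
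\begin{eqnarray*}
\E[U^T\bB_NX]&\le&12K\Lambda s'\epsilon N+(x+o(1))\sqrt N\|U\|+\tfrac\varsigma4\|U\|^2+o(N)\\
&\le&\varsigma D+\left[12K\Lambda s'\epsilon+x^2/\varsigma\right]N+o(N).
\end{eqnarray*}
Let $g'\to g$ in mean square, $s'\to s$, $K^2\to2\log(es/\epsilon)$ and $\Lambda/K\to6/\varsigma$. The bracket tends to $2(72+256/e)s^2\Psi(\epsilon/s)/\varsigma$. Since $2(72+256/e)<400$, some fixed choice of parameters proves the claim. $\Box$

{\it Proof of Lemma \ref{lem:window}:} Let $\Phi_b$ be the Fej\'er kernel with Fourier coefficients $(1-|k|/b)_+$. Because $\sup\phi\le(1+M)\bar a$, condition (\ref{eqn:modulus}) allows us to choose $b=b(\eta,M,\varpi)$ so that
\begin{equation}
\label{eqn:fejer}
\frac1{2\pi}\int_{-\pi}^\pi\Phi_b(\theta)\sup_\omega|\phi(\omega+\theta)-\phi(\omega)|\,d\theta\le\eta\bar a .
\end{equation}
In particular $|\Phi_b*a-a|\le\eta\bar a$, where convolution is normalized by $1/(2\pi)$. Choose an even trigonometric polynomial $a^\circ$ with rational coefficients such that $a-3\eta\bar a\le a^\circ\le a-\eta\bar a$. Put $\bB=\bT_b(a^\circ)$ and $g=a-\Phi_b*a^\circ$. Then $0\le g\le4\eta\bar a$.

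There are $b$ ways to cut the index set at points spaced $b$ apart. Each produces blocks of length $b$, apart from at most two shorter end blocks. Averaging the block-diagonal part of a matrix over these $b$ partitions multiplies its $(j,k)$ entry by $(1-|j-k|/b)_+$. Multiplying the $(j,k)$ entry of $\bA_N$ by $e^{i(j-k)\theta}$ gives $\bI-\bT_N(1+\phi(\cdot+\theta))^{-1}$, whose distance from $\bA_N$ in operator norm is at most the supremum in (\ref{eqn:fejer}). Integrating against $\Phi_b$, we see that the averaged block-diagonal part of $\bA_N$ is within $\eta\bar a$ of $\bA_N$.

Call a block $I$ good if it has length $b$ and $\|(\bA_N)_{II}-\bT_b(a)\|\le\eta\bar a$. By Lemma \ref{lem:toeplitz}, all but $o(N)$ blocks are good. In each partition replace $(\bA_N)_{II}$ by $\bB$ on the good blocks, and let $\bW_N$ be the average of the resulting $b$ block-diagonal matrices. The replacement changes each block by at most $4\eta\bar a$ in norm, and $\bW_N$ differs from $\bT_N(\Phi_b*a^\circ)$ in only $o(N)$ bounded entries. This proves (\ref{eqn:remainder}).

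Now take the window statistic $F$ with these $b$, $\bB$ and $L$, and with a rational $c$ between $(\kappa+3\eta\bar a)L$ and $(\kappa+4\eta\bar a)L$. We have $-3\eta\bar a\bI\preceq\bB-\bT_b(a)\preceq0$. So (\ref{eqn:multisite}) shows that, for $|x|^2\le2L$ and $y\ne x$,
\[
\tfrac12y^T\bB y-\tfrac12x^T\bB x\le\kappa L\,d(x,y)+\bar a\left(\tfrac12|y|^2-L\right)_++3\eta\bar aL\le c\,d(x,y)+\bar a\left(\tfrac12|y|^2-L\right)_+ .
\]
Consequently the residual $\rho(y)=\frac12y^T\bB y-f(y)$ vanishes when $|y|^2\le2L$, and $\rho(y)\le\bar a(\frac12|y|^2-L)$ otherwise. Also $-\bar aL\le f\le bc\le2b\bar aL$, so $|\rho(y)|\le(b+1)\bar a|y|^2$.

Put $\varsigma=(2M+1)/(2M+2)$, and note that $\bar a/\varsigma\le2M/(2M+1)<1$. Use $\log x\le x-1$, the bound $e^x-1-x\le\frac12x^2e^{x_+}$, and the gamma density of $\frac12|y|^2$. They give
\[
\varsigma\log\E_\gamma e^{\rho/\varsigma}-\E_\gamma\rho\le\frac1{2\varsigma}\E_\gamma\left[\rho^2e^{\rho_+/\varsigma}\right]\le C_1\bar a^2L^{b/2+1}e^{-L}.
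\]
Let $R_I$ be the marginal of $R$ on a block $I$. On a good block, the Gibbs inequality yields
\[
\E_R\,\rho(X_I)-\E_\gamma\rho\le\varsigma D(R_I\|\gamma)+C_1\bar a^2L^{b/2+1}e^{-L}.
\]
On any other block, it bounds $\frac12\E_R[X_I^T(\bA_N)_{II}X_I]$ by $\varsigma D(R_I\|\gamma)+O(1)$. Since $P_0$ is a product law, $\sum_ID(R_I\|\gamma)\le D$ over each partition. Sum over the blocks and average over the partitions. As $f$ is bounded and only $o(N)$ blocks are not good,
\[
\cG(\bW_N)\le\E_RF-\E_0F+\varsigma D+C_1\bar a^2L^{b/2+1}e^{-L}N+o(N).
\]
Now (\ref{eqn:budget}) gives (\ref{eqn:windowbound}). $\Box$

\section{An Asymptotically Least Favorable Contamination}
\label{sec:attack}

The converse needs no regularity of $\phi$, and it applies even to detectors that know $\phi$.

\begin{lem}
\label{lem:attack}
For every $0<\tau\le1$ there is $t_1>0$, depending only on $\tau$, with the following property. If $\phi$ is bounded and $0<\epsilon\le t_1\kappa$, then the exponent at $\phi$ of every admissible detector sequence is at most $\Gamma(\phi)-(2-\tau)\kappa\epsilon\log(\kappa/\epsilon)$.
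\end{lem}
{\it Proof:} Put $\eta=\tau/9$, $\epsilon'=2(1-\eta)\epsilon$, $t=\epsilon/\kappa$ and $L=\log(1/t)$.

{\it Step 1: change of measure.} This step is the usual blowing-up argument \cite{marton}. For large $N$ there is a compact set $\mathcal{C}$, with $P_0[\mathcal{C}]\ge(1-\alpha)/2$, such that the detector decides $\mathcal{H}_0$ at every point within Hamming distance $\epsilon N$ of $\mathcal{C}$. The adversary can then cause a miss from every point of $\mathcal{E}'=\{x:d(x,\mathcal{C})\le2\epsilon N-2\}$. By McDiarmid's inequality, $d(X,\mathcal{C})/N\to0$ in probability for $X\sim P_0$.

Suppose that $X'\sim R$ is coupled to $X$ so that $d(X,X')/N\to\epsilon'$ in probability. Then $R[\mathcal{E}']\to1$. By data processing, $R[\mathcal{E}']\log(1/P_\phi[\mathcal{E}'])\le D(R\|P_\phi)+\log2$. Lemma \ref{lem:toeplitz} gives $\cG_R(\bA_N)\ge\cG_R(\bT)-o(N)$, where $\bT=\bT_N(a)$. So by (\ref{eqn:identity}), the exponent is at most
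\begin{equation}
\label{eqn:conv}
\Gamma(\phi)-\liminf_{N\to\infty}\frac1N\left[\cG_R(\bT)-D(R\|P_0)\right].
\end{equation}

{\it Step 2: the attack.} Let $\cS$ be a set of $\lfloor\eta N\rfloor$ indices. For $i\in\cS$, put $h_i=\sum_{j\notin\cS}T_{ij}X_j$, and let $v_i^2\le v^2$ be its variance. Averaging over all such sets shows that $\cS$ can be chosen with
\begin{equation}
\label{eqn:S}
\sum_{i\in\cS}v_i^2\ge\eta(1-\eta)v^2N-o(N).
\end{equation}
With independent standard Gaussians $\zeta_i$, define the standard Gaussian variables $\tilde h_i=(h_i+\sqrt{v^2-v_i^2}\,\zeta_i)/v$. They satisfy $\E[h_i\mid\tilde h_i]=(v_i^2/v)\tilde h_i$. (If $v=0$, take $\tilde h_i=\zeta_i$ and read $v_i^2/v$ as $0$.)

Let $z$ be the maximizer in Lemma \ref{lem:kappa}, and let $K=\sqrt{2(1-\eta)L}$. For $l=1,2,3$, let $J_l=[Kz_l,Kz_l+1]$ and $p_l=\gamma(J_l)$. Let $\gamma_l$ be $\gamma$ conditioned on $J_l$, with mean $\mu_l$ and second moment $s_l$. Put $p=\epsilon'/(\eta p_3)$. In the rest of the proof, estimates as $t\to0$ are uniform in $\phi$. The constraints in (\ref{eqn:kappa-var}) imply $p_lp_3\ge t^{1-\eta}e^{-O(\sqrt L)}$ for $l=1,2$. Hence
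\begin{equation}
\label{eqn:small}
\frac p{p_1}+\frac p{p_2}\le\frac{4\kappa}\eta\,t^\eta e^{O(\sqrt L)}=\kappa\cdot o(1).
\end{equation}
In particular $p\le p_1$ for small $t$, and $p\to0$.

Obtain $X'$ from $X$ as follows. Independently for each $i\in\cS$ with $\tilde h_i\in J_3$ and $X_i\in J_1$, replace $X_i$, with probability $p/p_1$, by a fresh sample from $\gamma_2$. Let $\cF$ be the $\sigma$-algebra generated by the $\zeta_i$ and the $X_j$ with $j\notin\cS$. Given $\cF$, the variables $X_i'$, $i\in\cS$, are independent. The law of $X_i'$ is $\gamma+p(\gamma_2-\gamma_1)$ if $\tilde h_i\in J_3$, and $\gamma$ otherwise.

{\it Step 3: cost and gain.} The covariance of $1\{\tilde h_i\in J_3\}$ and $1\{\tilde h_j\in J_3\}$ is at most the absolute correlation of $\tilde h_i$ and $\tilde h_j$, by the Hermite expansion. The correlation matrix has bounded operator norm, so the absolute values of its entries sum to $O(N^{3/2})$. The fraction of $i\in\cS$ with $\tilde h_i\in J_3$ thus tends to $p_3$ in probability. Given $\cF$, each such sample is changed independently with probability $p$. Hence $d(X,X')/N\to\eta p_3p=\epsilon'$, as Step 1 requires.

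Conditioning on $\cF$ and bounding divergence by $\chi^2$-divergence, we get
\begin{equation}
\label{eqn:cost}
D(R\|P_0)\le|\cS|\,p_3\,p^2\left(\frac1{p_1}+\frac1{p_2}\right)\le\epsilon'N\left(\frac p{p_1}+\frac p{p_2}\right).
\end{equation}
Let $u_i=\E[X_i'\mid\cF]=p(\mu_2-\mu_1)1\{\tilde h_i\in J_3\}$ for $i\in\cS$. By conditional independence,
\[
\cG_R(\bT)=\sum_{i\in\cS}\E[u_ih_i]+\frac12\E[u^T\bT_{\cS\cS}u]+\frac m2\sum_{i\in\cS}\left(\E\,\mathrm{Var}[X_i'\mid\cF]-1\right).
\]
The middle term is nonnegative, and $(\mu_2-\mu_1)\mu_3\ge0$. So (\ref{eqn:S}) gives
\[
\cG_R(\bT)\ge\epsilon'N\left[(1-\eta)v(\mu_2-\mu_1)\mu_3+\frac m2\left(s_2-s_1-p(\mu_2-\mu_1)^2\right)\right]-o(N).
\]
As $t\to0$, we have $\mu_l=Kz_l+O(1)$ and $s_l=K^2z_l^2+O(\sqrt L)$. Also $m,v\le\kappa$ and $z_3(z_2-z_1)\le1$. By (\ref{eqn:kappa-var}), the bracket is therefore at least $[(1-\eta)(1-2\eta)-o(1)]\kappa L$. Together with (\ref{eqn:small}) and (\ref{eqn:cost}), this shows that the lower limit in (\ref{eqn:conv}) is at least $(2-8\eta-o(1))\kappa\epsilon L$. Since $\tau=9\eta$, the lemma follows. $\Box$

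\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:general}}
\label{sec:proof}

{\it Proof of Theorem \ref{thm:exact}:} We may assume $\tau\le1$. Let $\phi\in\cU$ and $t=\epsilon/\kappa$. By (\ref{eqn:Gamma-nu}) and Lemma \ref{lem:kappa}, $t\le t_0\sqrt{1+M}/2$, so $t$ is small uniformly over $\cU$. The upper bound on $\GMR(\epsilon)$ is then Lemma \ref{lem:attack}.

For the lower bound, note first that by (\ref{eqn:modulus}), $\phi\ge\frac12\sup\phi$ on an interval whose length depends only on $\varpi$. On that interval $a\ge\bar a/2$. Hence $\kappa\le\bar a\le C_0\nu\le C_0\kappa$, with $C_0=C_0(\varpi)$.

Fix $0<\eta\le1/(20+20M)$, and choose a rational $L$ between $(1+\eta)\log(1/t)$ and $(1+2\eta)\log(1/t)$. Apply Lemma \ref{lem:window}. By (\ref{eqn:remainder}), Lemma \ref{lem:global} applies to $\bA_N-\bW_N$ with $\theta=5\eta$, $\varsigma=1/(4+4M)$ and $s=4\eta\bar a$. Add the two bounds. The coefficients of $D$ sum to at most one, so (\ref{eqn:goal}) holds with
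\[
\ell=2(\kappa+4\eta\bar a)L\epsilon+C_1\bar a^2L^{b/2+1}e^{-L}+1600(1+M)s^2\Psi(\epsilon/s).
\]
For $t\le4\eta$ we have $\epsilon\le s$, and therefore
\[
\frac{\ell}{\kappa\epsilon\log(1/t)}\le2(1+4C_0\eta)(1+2\eta)+\frac{C_1C_0^2\,t^\eta L^{b/2+1}}{\log(1/t)}+6400(1+M)C_0\eta\,\frac{\log(eC_0/t)}{\log(1/t)}.
\]
Choose first $\eta$ and then $t_0$ small enough, depending only on $\tau$, $M$ and $\varpi$. The right side is then at most $2+\tau$ for every $\phi\in\cU$. So the universal detector attains the lower bound. $\Box$

{\it Proof of Theorem \ref{thm:general}:} The function $\Psi$ is nondecreasing and $\Psi(t)/t$ is nonincreasing. In particular, $s^2\Psi(\epsilon/s)$ is nondecreasing in $s$. Fix $\phi\in\cU$ and write $\Gamma=\Gamma(\phi)$.

By Lemma \ref{lem:toeplitz}, Lemma \ref{lem:global} applies to $\bA_N$ with $g=a$, $s=\nu$, $\theta=M/(1+M)$ and $\varsigma=1/(1+M)$. So (\ref{eqn:goal}) holds with $\ell=400(1+M)\nu^2\Psi(\epsilon/\nu)$. Since $\nu\le2\sqrt\Gamma$, the exponent of the universal detector at $\phi$ is at least
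\[
\Gamma\left[1-1600(1+M)\Psi(\epsilon/\sqrt\Gamma)\right]_+ .
\]
This expression is nondecreasing in $\Gamma$, and $\Gamma\ge\bar\Gamma$. The right-hand inequality of the theorem follows, with $C=1600$.

For the left-hand inequality, take $\tau=1$ in Lemma \ref{lem:attack}, and assume as we may that $t_1\le1/e$. If $\epsilon\le t_1\kappa$, the exponent of any admissible sequence falls short of $\Gamma$ by at least $\frac12\kappa^2\Psi(\epsilon/\kappa)$. Both error probabilities are nondecreasing in $\epsilon$, so for larger $\epsilon$ the shortfall is at least $\frac12\kappa^2\Psi(t_1)$. For every $\epsilon>0$ it is thus at least
\[
\tfrac12\Psi(t_1)\,\kappa^2\Psi(\epsilon/\kappa)\ge\tfrac12\Psi(t_1)\,\nu^2\Psi(\epsilon/\nu)\ge\frac{\Psi(t_1)}{1+M}\,\Gamma\,\Psi(\epsilon/\sqrt\Gamma),
\]
where the last step uses both inequalities in (\ref{eqn:Gamma-nu}). Letting $\Gamma(\phi)\to\bar\Gamma$ along a sequence in $\cU$ completes the proof, with $c=\Psi(t_1)$. $\Box$

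\section{Concluding Remarks}
\label{sec:conclusion}

Spectral uncertainty and outliers are the two classical departures from the nominal model in robust detection. We have treated them together, under the error exponent criterion, for Gaussian signals with memory. To first order, the price of outliers is set by two moments of the Wiener filter gain. Up to constants, it is set by the outlier-free exponent alone, however long the memory. The role of Huber's censoring is played by the window function (\ref{eqn:window}) at short lags, and by the convex function of Lemma \ref{lem:convex} at long lags.

Several questions remain. When $\epsilon$ is comparable to $\kappa$, we determine the loss only up to constants. The converse in Lemma \ref{lem:attack} holds with the constant $2\kappa$ for all bounded spectra, but we have matched that constant only under (\ref{eqn:modulus}); we do not know whether this condition can be dropped. Finally, each window statistic can be evaluated in time linear in $N$, whereas our construction of the global statistics is not computationally efficient. An efficient version of Lemma \ref{lem:convex} would be of practical interest for narrowband signals.

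\end{document}
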